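# ARGOS: Streamed Sketches Give Accelerated Communication Rates for Convex Training in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bandwidth training can synchronize a whole model once every $H$ steps, as FedAvg and DiLoCo do, or exchange a fraction $1/H$ of a model at every step, as SPARTA does. The analysis of SPARTA suggests that this choice does not affect convergence. We show that it can change the exponent of the best achievable rate, in the norms associated with AdamW and Muon.

We introduce ARGOS, an algorithm for convex losses that are smooth in an arbitrary norm and have a minimizer in a known ball. Suppose $K$ workers take $T$ steps with bounded-variance gradients, and stream the equivalent of $R$ models, at least logarithmically many numbers per step. Up to problem constants, ARGOS has error $O(1/T+1/\sqrt{KT})+\tilde O(1/R^2)$. In the $\ell_\infty$ and spectral norms, in high dimension, every algorithm with $R$ synchronization rounds has worst-case error $\tilde\Omega(\min\{1/R,1/\sqrt T\})$. For convex Lipschitz local losses in any norm on $\mathbb R^D$, we also show that $O(D\log D/\varepsilon)$ communicated numbers give error $\varepsilon$, given enough gradient calls. Our bounds count gradient calls and real numbers. The messages are dense Gaussian sketches, and decoding them is computationally expensive.

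## 1. Introduction

Training a large model on many devices is often limited by the links between them. FedAvg (McMahan et al., 2017) and DiLoCo (Douillard et al., 2023) relieve these links by communicating once every $H$ steps. SPARTA (Anonymous) instead averages a random fraction $p$ of the parameters at every step. With $p=1/H$, both approaches move $R=pT$ models' worth of numbers in $T$ steps.

The authors of SPARTA prove the same convergence bound for their method and for FedAvg, and conclude that the communication schedule does not affect the rate. Their theorem compares two versions of SGD in the Euclidean norm. Their experiments use AdamW, whose natural norm is $\ell_\infty$ (Xie and Li, 2024), and their best runs combine a thin stream with rare full synchronizations. This leaves a basic question open. In such a geometry, can a stream achieve something that no periodic method of equal bandwidth can?

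Geometry matters because of a classical barrier. In the Euclidean norm, $R$ gradient steps on a smooth convex loss give the accelerated rate $1/R^2$. In $\ell_\infty$, and in the spectral norm that underlies Muon (Bernstein and Newhouse, 2024), the best rate in high dimension is $1/R$ up to logarithms (Guzmán and Nemirovski, 2015). With sufficiently noisy gradients, periodic methods inherit this barrier, whatever their inner and outer optimizers.

We show that streaming removes it. Measured in communication volume, smooth convex optimization can be accelerated in **every** norm, up to logarithmic factors. The number of steps stays dimension-free, and the statistical error stays optimal.

Section 3 describes the algorithm, ARGOS (All-Reduced Gaussian sketches with Occasional Synchronization). It uses SPARTA's communication pattern: a shared seed, small all-reduce operations and rare full synchronizations. Its messages and update rule are different, and we make no claim that SPARTA itself attains these rates.

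Section 4 states the upper bound, the lower bound for periodic methods and the resulting quadratic separation. It also treats Lipschitz losses, where the separation is polynomial in the dimension when there are many workers. All proofs are in Appendix A.

## 2. Background

Fix a norm $\|\cdot\|$ on $\mathbb R^D$, $D\ge2$, with dual norm $\|\cdot\|_*$ and unit ball $\mathcal B$. Let $\rho=\max_{z\in\mathcal B}\|z\|_2$. Worker $k$ has a loss $f_k$, and the objective is $f=\frac1K\sum_kf_k$. We always make two assumptions.

- $f$ is convex and has a minimizer $\theta^\star$ over $\mathbb R^D$ with $\|\theta^\star\|\le B$. We write $f^\star=f(\theta^\star)$.
- A gradient call by worker $k$ at $\theta$ uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla f_k(\theta)$ and $\mathbb E\|g-\nabla f_k(\theta)\|_2^2\le\sigma^2$. For nonsmooth losses, $\nabla f_k$ denotes a subgradient.

We call $f$ *$L$-smooth* if $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$. Problem constants are known to the algorithm. The letters $c,C,C_0,\dots$ denote universal positive constants, and $\xi$ is a standard Gaussian vector.

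Each worker makes at most one gradient call per step, and the workers share a random seed. We compare two models of communication.

- A **streaming algorithm** of bandwidth $p$ all-reduces at most $pD$ real numbers per step, where $pD$ is an integer.
- An **$R$-round algorithm** splits the $T$ steps in advance into $R$ rounds. Workers exchange messages of unlimited size at the end of each round, and at no other time. FedAvg and DiLoCo have $R=T/H$.

The SPARTA analysis adapts that of Stich (2019), and later work covers delayed sparse averaging (Ajanthan et al., 2026; Maziane et al., 2026). Woodworth et al. (2021) determined the Euclidean complexity of $R$-round algorithms up to logarithms. Iosub and Levy (2026) keep compression out of the leading statistical term, for Euclidean smoothness and an uncompressed broadcast.

The closest algorithms use shared random directions (Nesterov and Spokoiny, 2017; Yue et al., 2023; Omiya et al., 2026). Their communication can be governed by the trace of the Hessian. For $\ell_\infty$ and the spectral norm with exact gradients, this already points to a volume of $\tilde O(D/\sqrt\varepsilon)$. However, these methods are Euclidean, so their step bounds grow with $\rho$, which is $\sqrt D$ for $\ell_\infty$. Sketching each noisy gradient also multiplies its variance by about $1/p$. ARGOS avoids both losses and applies to all norms.

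Sherman (2017) and Sidford and Tian (2018) overcame the $\ell_\infty$ barrier for the structured problem of $\ell_\infty$ regression. We use only stochastic gradients of a general convex loss.

## 3. ARGOS

### 3.1. The ARGOS Algorithm

Rescale the norm so that $B=1$. For any $\Lambda\ge\ln(2D)$, Lemma A.2 gives a symmetric positive definite matrix $A$, depending only on the norm and $\Lambda$, with

$$
\mathbb E\|A\xi\|^2\le1,\qquad \mathbb E\|A^{-1}\xi\|_*\le W:=C_0D\Lambda,\qquad \|A\|_{\rm op}\le\frac{\rho}{\Lambda\sqrt D}. \tag{1}
$$

This is the only geometric fact about the norm that we need.

Each worker stores its unsynchronized gradients in a buffer $m_k$. Write $m=\frac1K\sum_km_k$. The workers learn $\Phi m$, where $\Phi$ has $s$ independent rows distributed as $(A\xi)^\top$, and solve the Lasso problem

$$
V_\Phi(m)=\min_u\Big\{\|u\|_*+\frac1{2\lambda}\|\Phi m-\Phi u\|_2^2\Big\}. \tag{2}
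$$

Its minimizer estimates the buffer, its residual gives an update direction, and its value decides when to synchronize in full.

**Algorithm 1** ARGOS

**Require:** iterations $N$, batch size $b$, sketch size $s$, scales $\lambda,\nu,\beta$.

Set $\theta_0=0$, $S=0$ and all $m_k=0$. For $t=1,\dots,N$:

1. Worker $k$ averages $b$ gradient calls at $\theta_{t-1}$ into $g_k$, and sets $m_k\leftarrow m_k-tg_k$.
2. Draw fresh shared Gaussian vectors $\xi_0,\dots,\xi_{13s}$. All-reduce the numbers $\langle A\xi_i,m_k\rangle$ for $1\le i\le13s$.
3. Let $\Phi$ have rows $(A\xi_i)^\top$ for $1\le i\le s$. Let $u$ be the minimizer in (2) of least Euclidean norm, and set $v_t=\Phi^\top\Phi(m-u)/\lambda$.
4. **If** $V_\Phi(m)>\lambda$, all-reduce the buffers in full. Set $S\leftarrow S+m$, then reset all $m_k\leftarrow0$ and set $Y_t=S+\nu A^{-1}\xi_0$.
5. **Otherwise**, use shared coins to accept each $\xi_i$, $s<i\le13s$, with probability
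$$\min\Big\{1,\ \exp\Big(\frac{\langle A\xi_i,m-u\rangle}{\nu\sqrt s}-1\Big)\Big\}.$$
Let $Z$ be the sum of the first $s$ accepted vectors, or of all of them if there are fewer. Set $Y_t=S+u+\frac{\nu}{\sqrt s}A^{-1}Z$.
6. Let $z_t$ be the Euclidean projection of $\beta Y_t$ onto $\mathcal B$, and set
$$\theta_t=\theta_{t-1}+\tfrac2{t+1}(z_t+v_t-\theta_{t-1}).$$

**Return** $\theta_N$.

**What Is Communicated.** Every transmitted number is a publicly chosen linear function of a buffer, so no information is packed into the digits of a real number. All workers compute the same $\theta_t$, and no server is needed.

**Why Few Synchronizations Suffice.** Step 6 is a Frank–Wolfe step whose target has two parts. The first part, $z_t$, follows a Gaussian perturbation of the weighted sum of all negative gradients so far. Step 5 samples this perturbed sum almost exactly, although nobody knows the sum itself. The perturbation has scale about $\lambda/s$, which costs regret of about $W\lambda/s$.

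The second part, $v_t$, gains whenever the buffer grows. In expectation, each full synchronization certifies a gain of order $\lambda$. Since the loss cannot fall below $f^\star$, the total gain is bounded by the total cost, and only about $W/s$ synchronizations occur. Up to logarithms the traffic is $sN+D^2/s$, which is $D\sqrt N$ at the best $s$.

**Sources of the Ingredients.** We use the perturbed leader (Kalai and Vempala, 2005; Abernethy et al., 2014) and the regret view of Frank–Wolfe (Abernethy and Wang, 2017). Sketched buffers appear in Rothchild et al. (2020), and triggered synchronization in Kamp et al. (2018). Simulating a noisy message by rejection sampling follows Harsha et al. (2010). Hegazy et al. (2023) use compression error as smoothing noise. To our knowledge, the bound on the number of synchronizations and its combination with (1) are new.

### 3.2. ARGOS Extensions

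#### 3.2.1. Delayed Communication

We allow the result of each all-reduce to arrive $\tau\ge0$ steps late. The workers wait for it. Because gradient calls are batched, waiting changes the statistical term by at most a constant factor.

#### 3.2.2. Fault Tolerance

We also allow all-reduce operations to fail, provided that at least one of any $\ell$ consecutive attempts reaches all workers. Each message is then sent $\ell$ times. The periodic 95% loss simulated in the SPARTA paper corresponds to $\ell=20$, and a reliable network has $\ell=1$.

## 4. Results

### 4.1. Acceleration in Every Norm

**Theorem 4.1 (Streaming upper bound).** *Let $f$ be $L$-smooth in any norm, under the assumptions of Section 2. Put $\Lambda=\ln(2DT)$ and suppose $pD\ge\Lambda$. With the restarts described in Appendix A.1, ARGOS is a streaming algorithm of bandwidth $p$ that stops within $T$ steps and returns $\hat\theta$ with*

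$$
\mathbb Ef(\hat\theta)-f^\star\le C\left(\frac{LB^2(\ell+\tau)}{T}+\frac{LB^2\ell^2\Lambda^2}{(pT)^2}+\frac{\sigma\rho B}{\sqrt{KT}}\right). \tag{3}
$$

The constant does not depend on the norm, and no similarity between the $f_k$ is assumed. On a reliable network without delay, bandwidth $p\ge\Lambda/\sqrt T$ makes the second term no larger than the first.

The last term is optimal for every norm whenever it is below $LB^2$. To see this, let $e$ be the Euclidean unit vector toward a farthest point of $\mathcal B$, and apply the classical one-dimensional statistical bound (Nemirovski and Yudin, 1983) to functions of $\langle e,\theta\rangle$.

### 4.2. Separation from Periodic Synchronization

The next bound combines the hard functions of Guzmán and Nemirovski (2015) and Diakonikolas and Guzmán (2020) with a rarely informative oracle like that of Woodworth et al. (2021). We prove it so that both sides of the comparison have identical assumptions.

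**Theorem 4.2 (Lower bound for $R$ rounds).** *Let the norm be $\ell_\infty$ on $\mathbb R^n$ or the spectral norm on $n\times n$ matrices, so that $\rho=\sqrt n$. Put $N=\lceil16R\ln(eK)\rceil$ and suppose $n\ge CN^3\ln(2KTN)$. For every randomized $R$-round algorithm, there is an $L$-smooth instance with $f_1=\dots=f_K$ on which*

$$
\mathbb Ef(\hat\theta)-f^\star\ge c\min\Big\{\frac{LB^2}{N\ln n},\ \frac{\sigma\rho B}{\sqrt T}\Big\}.
$$

*There is also a $G$-Lipschitz instance with identical losses on which the expected error is at least $c\min\{GB,\sigma\rho B/\sqrt T\}$. If $R=T$, both bounds hold with exact gradients and without the second entry of the minimum.*

The case $R=T$ shows that the term $LB^2/T$ in (3) is optimal up to logarithms in these norms and dimensions, even with unlimited bandwidth.

Now fix a target error $\varepsilon$ below $c\sigma\rho B/\sqrt T$, so that the workers must cooperate. Under the dimension condition, a periodic method needs $\tilde\Omega(LB^2/\varepsilon)$ synchronizations. The communication term in (3) falls below $\varepsilon$ after only $\tilde O(\sqrt{LB^2/\varepsilon})$ models' worth of traffic.

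**Corollary 4.3 (The schedule changes the exponent).** *In either norm of Theorem 4.2, let $R$ be large and take $T=K=R^2$, $n=R^4$ and $\sigma\rho=LB$. Take $\ell=1$, $\tau=0$ and $p=1/H=1/R$. Over $L$-smooth instances, the worst-case expected errors satisfy*

$$
\text{ARGOS: } O\Big(\frac{LB^2\ln^2R}{R^2}\Big),\qquad \text{every $R$-round algorithm: } \Omega\Big(\frac{LB^2}{R\ln^2R}\Big).
$$

*Proof.* Substitute these values into Theorems 4.1 and 4.2. The hypotheses of both hold for large $R$. □

This is consistent with the SPARTA theorem, which concerns two particular Euclidean algorithms. It shows that the equivalence does not extend to the two schedules themselves.

### 4.3. Nonsmooth Losses

If many sequential exchanges are allowed, a simpler algorithm sends one number per exchange.

**Theorem 4.4 (One number per iteration).** *Consider any norm, under the assumptions of Section 2.*

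*(a) Suppose each $f_k$ is convex and $G$-Lipschitz in that norm. For any integers $N,b\ge1$, there is an algorithm that makes $T=Nb$ gradient calls per worker, all-reduces $N$ numbers in total, and has*

$$
\mathbb Ef(\hat\theta)-f^\star\le CB\left(\frac{GD\ln(2D)}{N}+\frac{GD\ln(2D)+\sigma\rho\sqrt D}{\sqrt{KT}}\right).
$$

*(b) If $f$ is $L$-smooth, then $N$ exact directional derivatives of $f$ give expected error at most $CLB^2D^2\ln^2(2D)/N^2$.*

Unlike in Theorem 4.1, the statistical term in (a) is not optimal. The saving in communication can nevertheless be large. Take the norm $\ell_\infty$, let $K$ and $N=T$ be large constant multiples of $D\ln D$, and let $\sigma\rho=G\sqrt T$. A stream of $O(\ln D)$ models then reaches error $\varepsilon GB$, for any fixed small $\varepsilon$. By Theorem 4.2, a periodic method needs $\Omega(D^{1/3}/\ln^2D)$ synchronizations.

## 5. Conclusion

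We proved that a stream of linear sketches attains the accelerated rate in communication volume, up to logarithms, for smooth convex losses in every norm, while keeping linear speedup. In the $\ell_\infty$ and spectral norms, with high dimension and sufficiently noisy gradients, periodic synchronization cannot do this. SPARTA's communication pattern therefore supports rates that no choice of outer optimizer can give DiLoCo.

We leave open (1) whether the term $1/(pT)^2$ is optimal for streaming algorithms, (2) whether cheap structured sketches, finite precision and approximate decoding preserve the rate, and (3) whether a comparable advantage exists for nonconvex losses.

## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

J. Abernethy and J.-K. Wang. On Frank–Wolfe and equilibrium computation. *NeurIPS*, 2017.

T. Ajanthan et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

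Anonymous. SPARTA: Sparse parameter averaging for reduced-bandwidth training. Manuscript submitted to ICML.

J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.

J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

P. Dvurechensky, E. Gorbunov, and A. Gasnikov. An accelerated directional derivative method for smooth stochastic convex optimization. *European J. Oper. Res.*, 2021.

T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

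C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut. Compression with exact error distribution for federated learning. arXiv:2310.20682, 2023.

R. Iosub and K. Y. Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490, 2026.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

M. Kamp et al. Efficient decentralized deep learning by dynamic model averaging. *ECML PKDD*, 2018.

Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

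B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

G. Omiya, P.-L. Poirion, and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

D. Rothchild et al. FetchSGD: Communication-efficient federated learning with sketching. *ICML*, 2020.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

A. Sidford and K. Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. *FOCS*, 2018.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

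B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

## A. Theoretical Analysis

Dividing the norm by $B$ replaces $(B,L,G,\rho)$ with $(1,LB^2,GB,\rho B)$. We therefore take $B=1$ throughout. Write $a_t=t(t+1)/2$.

### A.1. Convergence of ARGOS

Given $N$, $b$ and $\Lambda\ge\ln(2DN)$, set

$$
Q=\frac{N^3\sigma^2}{Kb},\qquad \Gamma=LN+\rho\sqrt Q,\qquad s=\Big\lceil\frac{D\Lambda}{\sqrt N}+64\Lambda\Big\rceil,
$$

$$
\beta=\frac{\rho^2}{\Gamma},\qquad \lambda=\frac{s\Gamma}{D\Lambda^2},\qquad \nu=\frac{17\lambda\sqrt{\ln(sN)}}{s}.
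$$

Then $s\ge64$, $N\le e^{s/64}$ and $\ln(sN)=O(\Lambda)$. Together with (1), these choices give

$$
\frac{\rho^2}{\beta}=\Gamma,\qquad \beta Q\le\Gamma,\qquad \frac{s\|A\|_{\rm op}^2}{\lambda}\le\beta,\qquad \nu W=O(\Gamma),\qquad \lambda Ne^{-s/8}\le\Gamma. \tag{4}
$$

**Proposition A.1 (Error and synchronization count).** *Let $f$ be $L$-smooth, and let $J$ be the number of full synchronizations in Algorithm 1. Then*

$$
\mathbb Ef(\theta_N)-f^\star\le C_1\Big(\frac LN+\frac{\sigma\rho}{\sqrt{KbN}}\Big),\qquad \mathbb EJ\le C_1\Lambda\sqrt N.
$$

We first deduce the theorem. We then prove the proposition using Lemmas A.2–A.4, which follow it.

**Proof of Theorem 4.1.** Let $\mathcal E(T)$ be the expression in parentheses in (3), with $\Lambda$ held fixed. Note that $\mathcal E(T/2)\le4\mathcal E(T)$.

Abort a run if it is about to exceed $8C_1\Lambda\sqrt N$ full synchronizations. By Markov's inequality, this has probability at most $1/8$. Delivering $y$ numbers takes at most $\ell\lceil y/(pD)\rceil+\tau$ steps. Since $pD\ge\Lambda$, the length of a run is at most

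$$
Nb+2N(\ell+\tau)+\ell\,\frac{13sN+8C_1D\Lambda\sqrt N}{pD}\le Nb+C_2\Big(N(\ell+\tau)+\frac{\ell\Lambda\sqrt N}{p}\Big).
$$

For a time budget $T'\le T$ and a sufficiently small $c$, choose

$$
N=\Big\lfloor c\min\Big\{\frac{T'}{\ell+\tau},\ \Big(\frac{pT'}{\ell\Lambda}\Big)^2\Big\}\Big\rfloor.
$$

If $N\ge1$, take $b=\lfloor T'/(2N)\rfloor$. The run then fits in $T'$ steps, and $Nb\ge T'/4$. Errors are nonnegative, so Proposition A.1 gives

$$
\mathbb E\big[(f(\theta_N)-f^\star)\mathbf 1\{\text{no abort}\}\big]=O(\mathcal E(T')).
$$

If $N=0$, return $0$. Its error is at most $L/2$, which is $O(\mathcal E(T'))$ in this case.

Make independent attempts with budgets $T/2,T/4,\dots$, and return the result of the first that does not abort. The total time is at most $T$. The expected error is at most $C\sum_{i\ge1}8^{-(i-1)}4^i\mathcal E(T)=O(\mathcal E(T))$. □

**Proof of Proposition A.1.** Iteration $t$ adds $h_t+\zeta_t$ to the average buffer. Here $h_t=-t\nabla f(\theta_{t-1})$, the noise $\zeta_t$ has mean zero given the past, and $\sum_t\mathbb E\|\zeta_t\|_2^2\le Q$. Let $m^{(t)}$ be the average buffer after step 1, and let $m_+^{(t)}$ be its value at the end of the iteration. Put $M_t=\sum_{i\le t}(h_i+\zeta_i)$. After step 1 we have $M_t=S+m^{(t)}$.

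*Step 1: reduction to regret.* The optimality condition for (2) says that $v_t$ is a subgradient of $\|\cdot\|_*$ at $u$, so $v_t\in\mathcal B$. It follows that $\|\theta_t\|\le2$ and $\|h_t\|_*\le3Lt$. We also have $\|z_t+v_t-\theta_{t-1}\|\le4$ and $t^2/a_t\le2$. Smoothness gives

$$
a_tf(\theta_t)\le a_tf(\theta_{t-1})-\langle h_t,z_t+v_t-\theta_{t-1}\rangle+16L.
$$

Convexity gives $t(f(\theta_{t-1})-f^\star)\le\langle h_t,\theta^\star-\theta_{t-1}\rangle$. Using $a_t=a_{t-1}+t$ and summing,

$$
a_N(f(\theta_N)-f^\star)\le16LN+\sum_t\langle h_t,\theta^\star-z_t\rangle-\sum_t\langle h_t,v_t\rangle. \tag{5}
$$

We bound both sums with one observation. Suppose $\psi$ is convex and, for all $y$ and $\zeta$,

$$
\psi(y+\zeta)\le\psi(y)+\langle\nabla\psi(y),\zeta\rangle+\tfrac\beta2\|\zeta\|_2^2. \tag{6}
$$

Convexity gives $\langle h,\nabla\psi(y+h+\zeta)\rangle\ge\psi(y+h+\zeta)-\psi(y+\zeta)$. For fixed $y,h$ and mean-zero $\zeta$, it follows that

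$$
\mathbb E\langle h,\nabla\psi(y+h+\zeta)\rangle\ge\mathbb E\psi(y+h+\zeta)-\psi(y)-\tfrac\beta2\mathbb E\|\zeta\|_2^2. \tag{7}
$$

*Step 2: the regret of $z_t$.* Define

$$
\varphi(M)=\mathbb E\max_{z\in\mathcal B}\Big\{\langle M+\nu A^{-1}\xi,z\rangle-\frac{\|z\|_2^2}{2\beta}\Big\}.
$$

This function is convex. Its gradient is the expected projection of $\beta(M+\nu A^{-1}\xi)$ onto $\mathcal B$. Projections are nonexpansive, so $\varphi$ satisfies (6). Moreover,

$$
\varphi(0)\le\nu W,\qquad \varphi(M)\ge\langle M,\theta^\star\rangle-\frac{\rho^2}{2\beta}.
$$

Condition on everything through step 1 of iteration $t$. We claim that the law of $Y_t$ is within total variation distance $3/N$ of $\mathcal N(M_t,\nu^2A^{-2})$.

Condition further on $\Phi$. If a full synchronization occurs, the two laws are equal. Otherwise, outside a set of $\Phi$ of probability $e^{-s/32}$, Lemma A.3(a) shows that

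$$
\mu=\frac{A(m^{(t)}-u)}{\nu\sqrt s}\qquad\text{satisfies}\qquad\|\mu\|_2^2\le\frac{36\lambda^2}{\nu^2s^2}\le\frac1{8\ln(sN)}.
$$

The candidates in step 5 are independent of $\Phi$. By Lemma A.4, the law of $Z$ is within $e^{-s/4}+1/N$ of $\mathcal N(s\mu,sI)$. The affine map in step 5 sends this Gaussian to $\mathcal N(M_t,\nu^2A^{-2})$. The claim follows because $e^{-s/32}+e^{-s/4}+1/N\le3/N$.

Since $z_t\in\mathcal B$, its conditional mean is within $6/N$ of $\nabla\varphi(M_t)$ in the norm $\|\cdot\|$. Replacing $z_t$ by $\nabla\varphi(M_t)$ therefore changes the expectation of the first sum in (5) by at most $18LN$. Applying (7) with $y=M_{t-1}$ and then (4),

$$
\begin{aligned}
\mathbb E\sum_t\langle h_t,\theta^\star-z_t\rangle
&\le18LN+\mathbb E\big[\langle M_N,\theta^\star\rangle-\varphi(M_N)\big]+\varphi(0)+\frac{\beta Q}2\\
&\le18LN+\frac{\rho^2}{2\beta}+\nu W+\frac{\beta Q}2=O(\Gamma).
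\end{aligned}\tag{8}
$$

*Step 3: the gain of $v_t$.* The function $V_\Phi$ is convex, and $0\le V_\Phi(m)\le\|m\|_*$. Let $u$ be a minimizer in (2) at $m$, and put $v=\Phi^\top\Phi(m-u)/\lambda$. Using the same $u$ at $m+\zeta$ gives

$$
V_\Phi(m+\zeta)\le V_\Phi(m)+\langle v,\zeta\rangle+\frac{\|\Phi\zeta\|_2^2}{2\lambda}.
$$

Let $V=\mathbb E_\Phi V_\Phi$. We have $\mathbb E\|\Phi\zeta\|_2^2=s\|A\zeta\|_2^2$. By (4), the convex function $V$ is therefore differentiable with $\nabla V(m)=\mathbb E_\Phi v$, and it satisfies (6). In particular, the conditional mean of $v_t$ is $\nabla V(m^{(t)})$.

Let $I_t$ indicate a full synchronization in iteration $t$. Then $V(m^{(t)})-V(m_+^{(t)})=I_tV(m^{(t)})$. Apply (7) with $y=m_+^{(t-1)}$ and sum. Since $V\ge0$ and $V(0)=0$,

$$
\mathbb E\sum_t\langle h_t,v_t\rangle\ge\sum_t\mathbb E\big[I_tV(m^{(t)})\big]-\frac{\beta Q}2.
$$

Let $\pi_t=\mathbb P(I_t=1\mid m^{(t)})$. By Lemma A.3(b), either $V(m^{(t)})>\lambda/66$ or $\pi_t\le e^{-s/8}$. In both cases, $\pi_tV(m^{(t)})\ge\frac\lambda{66}(\pi_t-e^{-s/8})$. With (4), this yields

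$$
\mathbb E\sum_t\langle h_t,v_t\rangle\ge\frac\lambda{66}\mathbb EJ-\Gamma. \tag{9}
$$

*Step 4: conclusion.* Combining (5), (8) and (9),

$$
a_N\big(\mathbb Ef(\theta_N)-f^\star\big)+\frac\lambda{66}\mathbb EJ\le C\Gamma.
$$

Both terms on the left are nonnegative, because $\theta^\star$ is a global minimizer. The first bound follows from $\Gamma/N^2=L/N+\sigma\rho/\sqrt{KbN}$. The second follows from $\Gamma/\lambda=D\Lambda^2/s\le\Lambda\sqrt N$. □

**Lemma A.2 (Choice of sketch distribution).** *For every norm and every $\Lambda\ge\ln(2D)$, some symmetric positive definite $A$ satisfies (1).*

*Proof.* We use the $MM^*$ estimate of Figiel and Tomczak-Jaegermann (1979) and Pisier (1989, Chapters 2–3). It states that, for every norm on $\mathbb R^D$, there is an invertible matrix $U$ with

$$
\big(\mathbb E\|U\xi\|^2\big)^{1/2}\big(\mathbb E\|U^{-\top}\xi\|_*^2\big)^{1/2}\le CD\ln(2D).
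$$

Scale $U$ so that the first factor equals $1$. The matrix $A_0=(UU^\top)^{1/2}$ gives the same two Gaussian laws. Obtain $A$ by capping the eigenvalues of $A_0$ at $\alpha=\rho/(\Lambda\sqrt D)$. Then $A^2\preceq A_0^2$ and $A^{-2}\preceq A_0^{-2}+\alpha^{-2}I$.

The expectation of a convex function of a centered Gaussian increases with the covariance. Hence $\mathbb E\|A\xi\|^2\le1$. Using $\|\xi\|_*\le\rho\|\xi\|_2$, we also get

$$
\mathbb E\|A^{-1}\xi\|_*\le\mathbb E\|A_0^{-1}\xi\|_*+\alpha^{-1}\mathbb E\|\xi\|_*\le CD\ln(2D)+D\Lambda.\qquad\square
$$

**Lemma A.3 (Decoding and false alarms).** *Fix $m$, and let $s\ge64$.*

*(a) With probability at least $1-e^{-s/32}$, the following holds: if $V_\Phi(m)\le\lambda$, then every minimizer $u$ in (2) has $\|A(m-u)\|_2\le6\lambda/\sqrt s$.*

*(b) If $\mathbb EV_\Phi(m)\le\lambda/66$, then $\mathbb P(V_\Phi(m)>\lambda)\le e^{-s/8}$.*

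*Proof.* We first show that, with probability at least $1-e^{-s/32}$,

$$
\sqrt s\,\|A(m-u)\|_2\le4\max\{\|u\|_*,\ \|\Phi(m-u)\|_2\}\quad\text{for all }u. \tag{10}
$$

Write $\Phi=\Xi A$, where $\Xi$ has independent standard Gaussian entries. Gordon's inequality (Gordon, 1988) states that, for a nonempty compact subset $\mathcal S$ of the Euclidean unit sphere,

$$
\mathbb E\min_{x\in\mathcal S}\|\Xi x\|_2\ge\sqrt s-1-\mathbb E\max_{x\in\mathcal S}\langle\xi,x\rangle.
$$

Let $P$ be the orthogonal projection onto $(Am)^\perp$, and take

$$
\mathcal S=\{x:\ \|x\|_2=1,\ Px=PAu'\text{ for some }u'\text{ with }\|u'\|_*\le\sqrt s/4\}.
$$

If $\sqrt s\|A(m-u)\|_2>4\|u\|_*$, then $A(m-u)/\|A(m-u)\|_2$ lies in $\mathcal S$. So (10) holds whenever $\|\Xi x\|_2\ge\sqrt s/4$ on $\mathcal S$, and we may assume that $\mathcal S$ is nonempty.

Jensen's inequality gives $\mathbb E\|AP\xi\|\le\mathbb E\|A\xi\|\le1$. Therefore

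$$
\mathbb E\max_{x\in\mathcal S}\langle\xi,x\rangle\le\mathbb E\|(I-P)\xi\|_2+\frac{\sqrt s}4\mathbb E\|AP\xi\|\le1+\frac{\sqrt s}4.
$$

The minimum over $\mathcal S$ is a $1$-Lipschitz function of $\Xi$. By Gaussian concentration, it falls more than $\sqrt s/4$ below its mean with probability at most $e^{-s/32}$. Otherwise it is at least $\sqrt s/2-2\ge\sqrt s/4$. This proves (10).

For (a), the bound $V_\Phi(m)\le\lambda$ gives $\|u\|_*\le\lambda$ and $\|\Phi(m-u)\|_2\le\sqrt2\lambda$. Now apply (10).

For (b), Markov's inequality gives $V_\Phi(m)\le\lambda/33$ with probability at least $1/2$. Since $e^{-s/32}<1/2$, some realization of $\Phi$ satisfies both this bound and (10). Its minimizer is a fixed vector $u_0$ with

$$
\|u_0\|_*\le\frac\lambda{33},\qquad s\|A(m-u_0)\|_2^2\le\frac{32\lambda^2}{33}.
$$

For random $\Phi$, the quantity $\|\Phi(m-u_0)\|_2^2$ is distributed as $\|A(m-u_0)\|_2^2\chi_s^2$. Also $\mathbb P(\chi_s^2>2s)\le(2/e)^{s/2}\le e^{-s/8}$. Outside this event, using $u_0$ in (2) gives $V_\Phi(m)\le\lambda/33+32\lambda/33=\lambda$. □

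**Lemma A.4 (Sampling around an unknown mean).** *Let $s\ge64$ and $\|\mu\|_2^2\le1/(8\ln(sN))$. Draw $12s$ independent standard Gaussian vectors, and accept each independently with probability $\min\{1,e^{\langle\mu,\xi\rangle-1}\}$. The sum $Z$ formed as in step 5 is within total variation distance $e^{-s/4}+1/N$ of $\mathcal N(s\mu,sI)$.*

*Proof.* Extend the candidates to an infinite sequence. The accepted vectors are then independent. Their density is proportional to the density of $\mathcal N(\mu,I)$ times the weight $\min\{1,e^{1-\langle\mu,x\rangle}\}$.

Reweighting by a function with values in $[0,1]$ moves a law, in total variation, by at most the probability that the weight is below $1$. Since $\|\mu\|_2^2\le1/2$, that probability is

$$
\mathbb P\big(\|\mu\|_2^2+\langle\mu,\xi\rangle>1\big)\le e^{-1/(8\|\mu\|_2^2)}\le\frac1{sN}.
$$

Hence the sum of the first $s$ accepted vectors is within $1/N$ of $\mathcal N(s\mu,sI)$.

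Each candidate is accepted with probability at least $1/(2e)\ge1/6$. By the Chernoff bound, fewer than $s$ of the first $12s$ are accepted with probability at most $e^{-s/4}$. □

### A.2. Lower Bound for Periodic Synchronization

**Proof of Theorem 4.2.** We first treat $\ell_\infty$.

*The instance.* Take disjoint blocks of coordinates $\mathcal I_1,\dots,\mathcal I_N$, each of size $d=\lfloor n/N\rfloor\ge n/(2N)$. Let $w_i$ have independent uniform entries $\pm1/d$ on $\mathcal I_i$, and zeros elsewhere. Define the seminorm $[x]=\max_i\|x_{\mathcal I_i}\|_2/\sqrt d$. Then

$$
|\langle w_i,x\rangle|\le[x]\le\min\{\|x\|_\infty,\ \|x\|_2/\sqrt d\}.
$$

Put $\delta=1/(2N)$, $\chi=\delta/20$ and $\alpha=\ln n\ge2$. For $1\le j\le N$, define

$$
\psi_j(x)=\max\Big\{0,\ 2[x]-2,\ \max_{i\le j}\big(1-i\delta-\langle w_i,x\rangle\big)\Big\},
$$

$$
F_j(x)=\min_u\Big\{\psi_j(x+u)+\frac{\|u\|_\alpha^2}{2\chi}\Big\}.
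$$

Both functions are convex, nonnegative and $2$-Lipschitz in $[\cdot]$. Comparing with $u=0$ shows that every minimizing $u$ has $\|u\|_\infty\le4\chi=\delta/5$. The Lipschitz bound also gives $\psi_j-2\chi\le F_j\le\psi_j$.

The function $\frac12\|\cdot\|_\alpha^2$ is $(\alpha-1)$-smooth in $\ell_\alpha$, and $\|\cdot\|_\alpha\le e\|\cdot\|_\infty$. The infimal convolution inherits the corresponding quadratic upper bound. Being convex, $F_j$ is therefore smooth in $\ell_\infty$ with constant $e^2\alpha/\chi\le300N\ln n$. Finally, $F_N$ vanishes at $d\sum_iw_i$, which has $\ell_\infty$ norm $1$.

Let $f=\gamma F_N$ and $q=\min\{1,N/(16T)\}$. A gradient call *succeeds* with probability $q$ and returns $\nabla f(x)/q$. Otherwise it returns $0$. If $q=1$, its variance is zero. If $q<1$, its variance is at most

$$
\frac{4\gamma^2}{dq}\le\frac{128\gamma^2T}{n}. \tag{11}
$$

*Blind points.* Call $x$ *$j$-blind* if $[x]>4$, or if $|\langle w_i,x\rangle|\le\delta/4$ for all $i\ge j$. We need three facts.

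First, if $x$ is $j$-blind, then $\nabla F_N(x)=\nabla F_j(x)$. To see this, let $\|y-x\|_\infty\le\delta/4$. If $[x]>4$, then $2[y]-2\ge1+[y]$, which dominates every affine term. In the other case, $|\langle w_i,y\rangle|\le\delta/2$ for $i\ge j$, so term $j$ dominates all later terms. Thus $\psi_N(y)=\psi_j(y)$. Since minimizers have $\|u\|_\infty\le\delta/5$, the functions $F_N$ and $F_j$ agree near $x$.

Second, a $j$-blind point has $\psi_N(x)\ge1/2-\delta/4$, so $F_N(x)\ge1/4$.

Third, by Hoeffding's inequality, a point independent of $w_j,\dots,w_N$ fails to be $j$-blind with probability at most $2Ne^{-\delta^2d/512}$.

*Progress per round.* Let round $r$ have $H_r$ steps, and let $U_r$ be the largest number of successes of one worker in that round. We may assume that every worker makes a call at every step. Jensen's inequality gives $e^{\mathbb EU_r}\le Ke^{(e-1)qH_r}$, so

$$
\mathbb E\sum_rU_r\le R\ln K+2qT\le N/4.
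$$

Thus $\sum_rU_r<N$ with probability at least $3/4$. Fix such an outcome of the success coins, and fix the algorithm's randomness.

Give a call in round $r$ the *level*

$$
1+\sum_{r'<r}U_{r'}+(\text{number of earlier successes of the same worker in round }r).
$$

Give the output the level $1+\sum_rU_r$. All levels are at most $N$. Every successful call whose answer can reach a given query or the output has a strictly smaller level.

Consider a modified run in which a successful call of level $j$ returns $\gamma\nabla F_j(x)/q$. In this run, a point of level $j$ depends only on $w_1,\dots,w_{j-1}$. By the third fact and the assumption on $n$, with probability at least $3/4$ all $KT+1$ points are blind at their own levels. On that event, the first fact and induction show that the modified run equals the true run. The second fact then gives error at least $\gamma/4$.

The error is therefore at least $\gamma/4$ with probability at least $1/2$. So some fixed choice of signs gives expected error at least $\gamma/8$.

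*Choice of scale.* Take

$$
\gamma=\min\Big\{\frac L{300N\ln n},\ \frac{\sigma\sqrt n}{\sqrt{128T}}\Big\}\qquad\text{or}\qquad\gamma=\min\Big\{\frac G2,\ \frac{\sigma\sqrt n}{\sqrt{128T}}\Big\}
$$

for the smooth and Lipschitz claims, respectively. By (11), the variance is at most $\sigma^2$. If $R=T$, then $q=1$ and the second entries are unnecessary.

For the spectral norm, use $X\mapsto f(\operatorname{diag}X)$. We have $\|\operatorname{diag}X\|_\infty\le\|X\|_{\rm op}$. On diagonal matrices, the spectral, Frobenius and nuclear norms equal the $\ell_\infty$, $\ell_2$ and $\ell_1$ norms of the diagonal. All parameters of the instance are therefore preserved. □

### A.3. One Number per Iteration

We combine randomized smoothing (Duchi et al., 2012) with an accelerated random-direction scheme in the style of Dvurechensky et al. (2021). The mirror map is a Gaussian smoothing of the dual norm. Lemma A.5 below shows that only the trace of its Hessian matters.

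**Proof of Theorem 4.4.** Take $A$ from (1) with $\Lambda=\ln(2D)$. Change variables to $x=A^{-1}\theta$, keeping the same symbols for the transformed losses and norm. Now $\mathbb E\|\xi\|^2\le1$ and $\mathbb E\|\xi\|_*\le W$, and the variance of a gradient call is at most $\sigma^2\rho^2/(\Lambda^2D)$. Every vector $g$ satisfies $\|g\|_2^2=\mathbb E\langle g,\xi\rangle^2\le\|g\|_*^2$.

For (a), define

$$
F(x)=\mathbb Ef(x+r\xi),\qquad \varphi(M)=\mathbb E\|M+\nu\xi\|_*.
$$

Then $f\le F\le f+Gr$, $\varphi(0)\le\nu W$ and $\varphi(M)\ge\|M\|_*$. Gaussian integration by parts gives

$$
\operatorname{tr}\nabla^2F(x)=\frac{\mathbb E\langle\nabla f(x+r\xi),\xi\rangle}{r}\le\kappa:=\frac Gr,\qquad \operatorname{tr}\nabla^2\varphi\le\frac W\nu.
$$

To estimate $\nabla F(y)$, each worker makes $b$ calls at independently perturbed points $y+r\xi$. The average $\tilde g$ of all $Kb$ answers is unbiased, with variance at most

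$$
\omega^2=\frac1{Kb}\Big(G^2+\frac{\sigma^2\rho^2}{\Lambda^2D}\Big).
$$

Choose $\eta\le1/(4\kappa)$ and $\nu=8W/\eta$. Starting from $x_0=M_0=0$, iterate

$$
y_t=\frac{a_{t-1}x_{t-1}+t\nabla\varphi(M_{t-1})}{a_t},\qquad X_t=\langle\tilde g_t,\xi_t\rangle\xi_t,
$$

$$
x_t=y_t-\eta X_t,\qquad M_t=M_{t-1}-tX_t.
$$

Here $\tilde g_t$ estimates $g_t=\nabla F(y_t)$, and $\xi_t$ is a fresh shared Gaussian vector. Only the number $\langle\tilde g_t,\xi_t\rangle$ is all-reduced.

Let $x^\star=A^{-1}\theta^\star$, and define

$$
\Psi_t=a_t\big(F(x_t)-F(x^\star)\big)+\varphi(M_t)-\langle M_t,x^\star\rangle.
$$

Apply Lemma A.5 to $F$ and to $\varphi$ given $\tilde g_t$, and then average over $\tilde g_t$. Conditionally on the past,

$$
\begin{aligned}
\mathbb E\Psi_t-\Psi_{t-1}\le{}&\Big[a_tF(y_t)-a_{t-1}F(x_{t-1})-tF(x^\star)-t\langle g_t,\nabla\varphi(M_{t-1})-x^\star\rangle\Big]\\
&-a_t\eta\|g_t\|_2^2+\Big(2a_t\kappa\eta^2+\frac{2t^2W}{\nu}\Big)\big(\|g_t\|_2^2+\omega^2\big).
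\end{aligned}
$$

By convexity, the square bracket is at most $\langle g_t,a_ty_t-a_{t-1}x_{t-1}-t\nabla\varphi(M_{t-1})\rangle=0$. The coefficient of $\|g_t\|_2^2+\omega^2$ is at most $a_t\eta$. So the expected increase of $\Psi$ is at most $a_t\eta\omega^2$.

Since $\Psi_0\le\nu W$ and $\varphi(M_N)\ge\langle M_N,x^\star\rangle$,

$$
\mathbb EF(x_N)-F(x^\star)\le\frac{16W^2}{\eta N^2}+N\eta\omega^2.
$$

Taking $\eta=\min\{1/(4\kappa),\ 4W/(\omega N^{3/2})\}$ gives

$$
\mathbb EF(x_N)-F(x^\star)\le\frac{64\kappa W^2}{N^2}+\frac{8W\omega}{\sqrt N}. \tag{12}
$$

With $r=8W/N$, we obtain $\mathbb Ef(x_N)-f^\star\le16GW/N+8W\omega/\sqrt N$. This proves (a).

For (b), use $F=f$, $\omega=0$ and $\kappa=L$. Every mollification of $f$ is convex and $L$-smooth, so its Hessian has trace at most $L\,\mathbb E\|\xi\|^2\le L$. Passing to the limit shows that $f$ satisfies the conclusion of Lemma A.5. Each iteration uses one directional derivative, and (12) proves the claim. □

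**Lemma A.5 (A random direction pays only for the trace).** *Let $\psi$ be convex and twice continuously differentiable, with $\operatorname{tr}\nabla^2\psi\le\kappa$ everywhere. For all $y$ and $g$,*

$$
\mathbb E\psi\big(y+\langle g,\xi\rangle\xi\big)\le\psi(y)+\langle\nabla\psi(y),g\rangle+2\kappa\|g\|_2^2.
$$

*Proof.* Assume $g\ne0$, and let $P$ be the orthogonal projection onto $g^\perp$. Write $\xi=Zg/\|g\|_2+P\xi$, where $Z\sim\mathcal N(0,1)$ is independent of $P\xi$. Then

$$
\langle g,\xi\rangle\xi=Z^2g+Z\|g\|_2P\xi.
$$

For any point $y'$ and scalar $a$, the heat equation gives

$$
\mathbb E\psi(y'+aP\xi)-\psi(y')=\frac12\int_0^{a^2}\mathbb E\operatorname{tr}\big(P\nabla^2\psi(y'+\sqrt t\,P\xi)\big)\,dt\le\frac{\kappa a^2}2.
$$

Also $\nabla^2\psi\preceq\kappa I$. Conditionally on $Z$, the expectation in the lemma is therefore at most

$$
\psi(y)+Z^2\langle\nabla\psi(y),g\rangle+\frac\kappa2(Z^4+Z^2)\|g\|_2^2.
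$$

The result follows from $\mathbb EZ^2=1$ and $\mathbb EZ^4=3$. □
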